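# How Many Gaussians Does a Restricted Nash Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Players restricted to mixtures of $k$ fixed Gaussians always have a restricted Nash equilibrium. We determine how far this guarantee extends when they may also choose the means. Our setting is the two-player all-pay contest with prize $V$ and linear costs, played with mixtures of $k$ untruncated Gaussians that have nonnegative means and a common variance $\sigma^2$. An exact restricted equilibrium exists if and only if $k$ reaches a threshold $k^*$, and we prove that

$$k^*\sim \frac38\Big(\frac{3}{4\pi}\Big)^{2/3}\Big(\frac V\sigma\Big)^{4/3}\qquad\text{as } V/\sigma\to\infty .$$

We also find the limiting distribution of the means. It is asymmetric, and its density has a corner at one quarter of the prize.

## 1 Introduction

Parametric strategies make games with large action spaces manageable, but they leave a designer to decide how large the parametric class should be. Kearns, Mansour, Ng and Singh, in *Game Theory with Restricted Strategies*, take mixtures of $k$ Gaussians as their leading example. They prove that a restricted equilibrium exists when only the weights can vary, and they compute such equilibria for two timing and pricing games with evenly spaced means. It is natural to let the means vary as well, and Gaussian mixtures are now learned directly in continuous games (Kubíček, Lisý & Sandholm 2026). The class is then nonconvex, and for nonconvex classes equilibria can fail to exist (Kearns et al.; Bowling & Veloso 2004).

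This paper asks how many components restore existence. We give a sharp answer for the all-pay contest, the variant of the War of Attrition in which each player pays for all the effort they commit. We treat two players, linear costs, exact equilibria, and Gaussians of a common width $\sigma$. About $V/\sigma$ such Gaussians cover the range of sensible efforts. Equilibrium requires roughly $0.144\,(V/\sigma)^{4/3}$ of them, and with fewer there is no restricted equilibrium, symmetric or otherwise.

The same number counts the mass points in the equilibrium of a Lazear–Rosen (1981) tournament with normal noise and linear costs. The closest work on contests is by Ewerhart (2015), who used analyticity to show that mixed equilibria are discrete, and by Ewerhart and Sun (2018), who proved uniqueness for logistic noise and bounded the support size from below. Ewerhart (2021) applied variation diminishing to that model. We know of no earlier determination of the growth rate for Gaussian noise.

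The exponent $4/3$ also occurs for the optimal input of the amplitude-constrained Gaussian channel. Abbott and Machta (2019) derived it heuristically. Recent preprints give a lower bound of that order (Firdaus, Barletta & Dytso 2026) and study the asymptotic count (arXiv:2612.10235, which uses heat flow, and arXiv:2612.08808). From that literature we borrow zero counting (Dytso et al. 2020) and the principle that a very flat mixture needs many components (Wang, Barletta & Dytso 2025). The channel results concern the symmetric maximizer of a concave functional. Here we face a saddle point of an antisymmetric kernel, and the answer has a different shape. Our two main tools are a comparison with a randomly shifted staircase and an energy identity that confines the slope of the limiting profile to a discrete set.

## 2 Definitions

In the *all-pay contest*, two players choose real efforts $a$ and $b$. The first receives $V\mathbf 1\{a>b\}-a$, and symmetrically for the second. Fix $\sigma>0$ and let

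$$\Pi_k=\Big\{\sum_{i=1}^k p_i\,\mathcal N(x_i,\sigma^2):\ x_i\ge0,\ p_i\ge 0,\ \sum_i p_i=1\Big\}.$$

The Gaussians are not truncated. Equivalently, a player pays for an effort $x_i\geq 0$ that is then observed with noise.

**Definition** (Kearns et al.). A pair of strategies in $\Pi_k$ is a *restricted Nash equilibrium* if neither player can raise their expected payoff by moving to another member of $\Pi_k$.

We choose units with $\sqrt2\,\sigma=1$, so that the prize becomes $L=V/(\sqrt2\,\sigma)$. Let $\varphi_t$ be the centered normal density of variance $t$. Write $\varphi=\varphi_1$, with distribution function $\Phi$. A component with mean $x$ earns $L\Phi(x-y)-x$ against one with mean $y$. We call this the *game of means*.

Throughout, $\ell=L^{1/3}$ and $C$ denotes an absolute constant. The constants $c>0$ and the symbols $O$ and $o$ may depend on parameters held fixed as $L\to\infty$, but are uniform in position. Norms and inner products are those of $L^2(\mathbb R)$. We use two classical facts.

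*Variation diminishing* (Karlin 1968, Chapter 5). If $h$ is piecewise continuous with polynomial growth, then $\varphi*h$ has no more sign changes than $h$.

*Subharmonic compactness* (Hörmander 1990, Theorem 4.1.9). Suppose subharmonic functions $U_j$ on $\mathbb C$ are locally uniformly bounded above and do not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U$. Along it, $\limsup U_j(z_j)\le U(z)$ whenever $z_j\to z$.

## 3 Existence of Equilibria with Free Means

Freeing the means can destroy equilibria outright. Consider the continuous-time War of Attrition, with payoff $V\mathbf 1\{a>b\}-\min(a,b)$.

**Proposition 1.** *If $L>\sqrt{\pi/2}$, the War of Attrition has no symmetric restricted Nash equilibrium in any $\Pi_k$.*

**Proof.** The payoff of mean $x$ against mean $y$ has $x$-derivative $L\varphi(x-y)-\Phi(y-x)$. This is positive for $x\ge y$, because $\Phi(-d)\le\sqrt{\pi/2}\,\varphi(d)$ for $d\ge0$. So it pays to raise the largest mean in use. □

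In the all-pay contest there is a finite threshold instead.

**Theorem 2.** *For every $L>0$ there is an integer $k^*(L)$ such that the all-pay contest has a restricted Nash equilibrium in $\Pi_k$ if and only if $k\ge k^*(L)$. The equilibrium is then unique and symmetric, and it has exactly $k^*(L)$ components.*

**Proof.** Since $\Pi_k$ contains every single component, the restricted equilibria are exactly the mixed equilibria of the game of means with at most $k$ support points per player (compare Theorem 3 of Kearns et al.).

Means above $L$ are strictly dominated by $0$. Adding $y-L/2$ to the payoff changes no incentives and makes the kernel antisymmetric. So we have a continuous symmetric zero-sum game on $[0,L]$. It has optimal strategies, and its equilibria are the pairs of them. The payoff against an optimal strategy is analytic and nonconstant, so all optimal strategies have finite support.

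Take two optimal strategies whose supports together have $m\ge2$ points. Both payoff functions are maximized over $[0,\infty)$ at all $m$ points. The derivative of their difference vanishes at those points that are positive and, by Rolle's theorem, between consecutive points. This gives at least $2m-2$ zeros. A nontrivial combination of $m$ translates of $\varphi$ has at most $m-1$ zeros, so the two strategies coincide. □

Our main result locates the threshold and the means.

**Theorem 3.** *Let $x_1<\dots<x_n$, where $n=k^*(L)$, be the equilibrium means in the all-pay contest. As $L\to\infty$, the measure $L^{-4/3}\sum_i\delta_{x_i/L}$ converges weakly to the measure on $[0,1]$ with density*

$$\varrho(x)=\frac1{2\pi}\big(3\pi\min\{3x,\,1-x\}\big)^{1/3}.$$

*In particular, $k^*(L)\sim\frac38\big(\frac3{2\pi}\big)^{2/3}L^{4/3}$.*

The proof occupies the rest of the paper, and the following informal picture may help. Means spaced $2\pi/\omega$ apart leave a ripple of height about $e^{-\omega^2/2}$ in the payoff. Its crests lie a quarter period away from the means, whereas equilibrium requires them to lie on the means. If $\omega$ varies, the ripple is shifted by $(\omega^3)'/12\pi$ periods, so this slope should belong to $-\frac14+\mathbb Z$. A count of sign changes will leave only the slopes $\frac34$ and $-\frac14$.

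We call the $x_i$ *atoms*. Let $\mu$ be $L$ times the equilibrium distribution of means, let $F(x)=\mu((-\infty,x])$, and let $c_0$ be the equilibrium payoff. Put

$$s(x)=F(x)-x-c_0,\qquad u_t=\varphi_t*s,\qquad u_0=s,\qquad u=u_1 .$$

Then $u(x)$ is the gain from deviating to mean $x$. Hence

$$u\le0\text{ on }[0,\infty),\qquad u(x_i)=0,\qquad u'(x_i)=0\ge u''(x_i)\ \text{ if }x_i>0. \tag{1}$$

**Lemma 4.** *For large $L$ the following hold.*

*(a) We have $x_1=0$, $x_{i+1}-x_i\le C$ and $L-C\le x_n\le L$. Also $|s(x)|\le C+\operatorname{dist}(x,[0,L])$.*

*(b) For $\frac13\le t\le1$, $|u_t'(x+iy)|\le Ce^{y^2/2t}$. For $x\in[0,L]$, $|u(x+iy)|\le Ce^{y^2/2}$.*

*(c) If $|u'(x+iy)|\ge e^{-A}$ with $A\ge1$ and $|y|\le\rho$, then at most $C(\rho^2+A)$ atoms lie within $\rho$ of $x$. At most $C\rho^2$ atoms lie within $\rho\ge1$ of $0$ or $L$. In particular $n\le CL^2$.*

**Proof.** Every atom has $\varphi*\mu(x_i)=1+u'(x_i)\le1$. So unit intervals have $\mu$-mass at most $C$, which gives $n\geq 2$ and $|s-u|\le C$. Since $u''(x_1)=\varphi'*\mu(x_1)>0$, (1) forces $x_1=0$. The function $s$ is bounded on both sides of every atom and has slope $-1$ elsewhere. This yields (a).

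Part (b) follows from $|\varphi_t(x+iy)|=e^{y^2/2t}\varphi_t(x)$. For (c), apply Jensen's formula to $u'$ on the disc of radius $4\rho$ about $x+iy$. For the ends, note that $u'\le-\frac12$ at a constant distance outside $[0,L]$. □

## 4 Flat Payoffs and Closely Spaced Means

We first show that a nearly constant payoff forces the atoms to be close together.

**Definition.** The function $u$ is *$\Omega$-flat at $X$* if the interval $|x-X|\le3\ell^{3/2}$ lies in $[0,L]$ and the integral of $|u|$ over it is at most $\exp(-\Omega^2/2+\ell^{3/2})$.

**Lemma 5.** *Fix $\eta>0$. Suppose $u$ is $\Omega$-flat at $X$, where $\eta\ell\le\Omega\le4\ell$, and let $j\in\{0,1\}$.*

*(a) For $|x-X|\le2\ell^{3/2}$ and $|y|\le\Omega$,*
$$|u^{(j)}(x+iy)|\le\exp\big(-\Omega^2/2+\Omega|y|+o(\ell^2)\big).$$

*(b) Let $0\le t\le\frac12$, with $j=0$ if $t=0$, and let $\zeta=\varphi_{1-t}*\mathbf 1_{[X-\ell^{3/2},X+\ell^{3/2}]}$. For $|\xi|\le\Omega$,*
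$$\big|\widehat{\zeta u_t^{(j)}}(\xi)\big|\le\exp\big(-t\Omega^2/2-(1-t)(\Omega-|\xi|)^2/2+o(\ell^2)\big).$$

*(c) For fixed $a>\pi$ and large $L$, some atom lies within $a/\Omega$ of $X$.*

**Proof.** (a) Consider the subharmonic function
$$\log\int_0^1|u(z+r)|\,dr+\Omega^2/2-\Omega\operatorname{Im}z$$
on the rectangle $|\operatorname{Re}z-X|\le3\ell^{3/2}-1$, $0\le\operatorname{Im}z\le\Omega$. By flatness and Lemma 4(b), it is at most $o(\ell^2)$ on the horizontal sides and at most $O(\ell^2)$ on the vertical sides. The vertical sides have harmonic measure $o(1)$ from points with $|\operatorname{Re}z-X|\le2\ell^{3/2}+2$. So the function is at most $o(\ell^2)$ at those points.

Conjugation handles negative $y$, and Lemma 4(b) handles $\Omega\le|y|\le\Omega+1$. Cauchy's estimates on unit discs now give the pointwise bounds, at the cost of a factor $e^{O(\ell)}$.

(b) With $b=1-t$,
$$\int u_t^{(j)}(y)\,\varphi_b(x-y)\,e^{-i\xi y}dy=e^{-i\xi x-b\xi^2/2}\,u^{(j)}(x-ib\xi).$$
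Integrate over $|x-X|\le\ell^{3/2}$ and apply (a).

(c) We use a standard band-limited test function (compare Logan 1983). Choose $\hat h$ real, even, smooth and compactly supported in $(-\frac12,\frac12)$, with $\|\hat h'\|<a\|\hat h\|$. An approximation of $\cos\pi\xi$ will do. Put
$$\psi_0(x)=(a^2-x^2)h(x)^2,\qquad \psi(x)=\Omega\,\psi_0(\Omega(x-X)).$$
Then $\int\psi$ is a positive constant, and $\hat\psi$ is supported in $|\xi|\le(1-c)\Omega$. Rapid decay of $\psi_0$, followed by Parseval's identity and (b) with $t=0$, gives
$$\int\psi\,d\mu-\int\psi\,dx=-\int\psi's=-\int\psi'\zeta s+o(1)=o(1).$$
So $\psi$ is positive at some atom. □

## 5 A Limit on the Spacing of the Means

The next result says that the atoms cannot be too close together throughout an interval. We subtract a smoothed staircase from $u$. If the atoms were too dense, the smoothing would have created sign changes.

**Proposition 6.** *Let $I\subset(0,1)$ be a closed interval with interior point $x_*$, and let $w>x_*(1-x_*)$. For large $L$, some two consecutive atoms in $LI$ are more than $2\pi(12\pi wL)^{-1/3}$ apart.*

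**Proof.** *The staircase.* Choose a positive trigonometric polynomial $p$ of period 2 such that $P=p^3/12\pi$ satisfies
$$P<w\ \text{ and }\ P''<0\ \text{ on }[0,1],\qquad -\int_IP''>1. \tag{2}$$
To find one, take a tent that vanishes at $0$ and $1$ and has its apex at $x_*$, with height between $x_*(1-x_*)$ and $w$. Its slope drops by more than 1 at the apex. Round the apex and add a small multiple of $2-x^2$. Then approximate in $C^2$ a smooth positive periodic extension of $(12\pi P)^{1/3}$.

Let $\omega(z)=\ell\,p(z/L)$ and $S(z)=\int_0^z\omega$, so that $\omega^2\omega'/2=2\pi P'(z/L)$. Fix $\varepsilon>0$ so small that $p\neq0$ and $|\arg p|\le\pi/8$ on $|\operatorname{Im}z|\le2\varepsilon$. On $|\operatorname{Im}z|\le2\varepsilon L$ we have $\omega^{(j)}=O(\ell L^{-j})$.

Let $B_j(v)=\sum_{m\ne0}(im)^{-j}e^{imv}$. Thus $B_1(v)=\pi-v$ on $(0,2\pi)$, and for $j\ge2$ the function $B_j$ is continuous with $B_j'=B_{j-1}$. Put $g_1=1/\omega$ and $g_{j+1}=-g_j'/\omega$. For $\theta$ uniform in $[0,2\pi)$, define
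$$T_\theta=\sum_{j=1}^{10}g_j\,B_j(S-\theta)=\sum_{m\ne0}A_me^{im(S-\theta)},\qquad A_m=\sum_{j=1}^{10}\frac{g_j}{(im)^j}=\frac{1+o(1)}{im\omega}.$$
The points where $S\in\theta+2\pi\mathbb Z$ divide the line into *cells*. At these points $T_\theta$ jumps upward. Inside a cell the derivative telescopes:
$$T_\theta'=-1+g_{10}'B_{10}(S-\theta)=-1+O(L^{-10}).$$

*Smoothing the staircase.* Let $\beta_m=\varphi*(A_me^{imS})$. For $|\operatorname{Im}z|\le\varepsilon L$, move the line of integration in $\beta_m(z)$ to the points $z+h$, where $h=r+i\omega(z)$ and $r\in\mathbb R$. Write $S(z+h)=S(z)+\omega(z)h+R$. Taylor's theorem gives $R=O(1+r^2/\ell^2)$ for all $r$, and $R=-\omega^2\omega'/2+o(1)$ for bounded $r$. Since $\varphi(h)e^{i\omega h}=\varphi(r)e^{-\omega^2/2}$, dominated convergence yields
$$\beta_1(z)=\frac1{i\omega}\exp\Big(-\frac{\omega^2}2+iS-2\pi iP'(z/L)+e(z)\Big),$$
where $e$ is analytic, $2L$-periodic and uniformly $o(1)$ in the strip.

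On the real line write $\beta_1=ae^{i\tilde S}$ with $a>0$. Cauchy's estimate for $e'$ gives
$$(\tilde S-S)'(x)=\frac{-2\pi P''(x/L)+o(1)}{L}. \tag{3}$$
For real $z$, the quantity $\operatorname{Im}S(z+h)$ is at least $c\ell^2$ and equals $\omega^2+O(1+r^2/\ell^2)$. Hence $\sum_{m\ge2}|\beta_m|=O(e^{-3\omega^2/2})$ on the real line.

The amplitude $a$ extends to the strip as the periodic analytic function
$$\omega^{-1}\exp\big(-\omega^2/2+(e(z)+\overline{e(\bar z)})/2\big).$$
Its modulus there is at most $e^{-c\ell^2}$, so its Fourier coefficients satisfy $|a_j|\le e^{-c\ell^2-\varepsilon\pi|j|}$. The real function
$$\tilde a(x)=\sum_{|j|\le L}a_j\,e^{(\pi j/L)^2/2}e^{i\pi jx/L}$$
is therefore $O(e^{-c\ell^2})$, and $\varphi*\tilde a=a+O(e^{-cL})$. Set $\tilde T=T_\theta-2(1-L^{-12})\tilde a$. Since $a\ge e^{-O(\ell^2)}$ on $\mathbb R$,
$$\varphi*\tilde T=2a\big(\cos(\tilde S-\theta)-1+L^{-12}+O(e^{-c\ell^2})\big). \tag{4}$$

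*Sign changes after smoothing.* An *upcrossing* is a sign change from negative to positive. Call the points where $\tilde S\in\theta+2\pi\mathbb Z$ *crests*. Let $\tilde N$ be the number of intervals between consecutive crests that contain an atom.

The function (4) is positive at every crest. Outside an event of probability $O(nL^{-6})$, it is negative at every atom. By (1), $u-\varphi*\tilde T$ is then positive at the atoms and negative at the crests in $[0,\infty)$. It has at least $\tilde N-1$ upcrossings.

*Sign changes before smoothing.* Let $N$ be the number of cells that contain an atom. On each cell, $x+\tilde T(x)$ is within $O(L^{-10})$ of the level
$$\lambda(y)=y+\sum_jg_j(y)B_j(\pi),$$
where $y$ is the point of the cell with $S(y)-\theta\equiv\pi \pmod{2\pi}$. We have $\lambda'=1+o(1)$, and $F$ takes only $n+1$ values. So, outside an event of probability $O(n\ell L^{-10})$, no level is within this error of a value of $F-c_0$, and no atom is an endpoint of a cell.

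On each cell $s-\tilde T$ then has the sign of $F-c_0-\lambda(y)$. This function is nondecreasing, and it is constant if the cell has no atom. Between cells, $s-\tilde T$ jumps downward. It therefore has at most $N$ upcrossings.

*Averaging.* Both $s-\tilde T$ and $u-\varphi*\tilde T$ are positive near $-\infty$ and negative near $+\infty$. Variation diminishing gives $\tilde N\le N+1$, except with probability $O(L^{-4})$. As $\tilde N\le n=O(L^2)$, we get $\mathbb E[\tilde N-N]\le1+o(1)$.

Write $\Delta_iS=S(x_{i+1})-S(x_i)$. The atoms $x_i$ and $x_{i+1}$ lie in different cells with probability $\min\{1,\Delta_iS/2\pi\}$, and likewise for $\tilde S$. Thus
$$\sum_i\Big(\min\Big\{1,\frac{\Delta_i\tilde S}{2\pi}\Big\}-\min\Big\{1,\frac{\Delta_iS}{2\pi}\Big\}\Big)\le1+o(1).$$
Every term is nonnegative, by (2) and (3). If the proposition failed, then $P<w$ would give $\Delta_i\tilde S<2\pi$ for all gaps in $LI$. Those terms would telescope to $-\int_IP''+o(1)$, contradicting (2). □

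## 6 Local Energy

We now study how flatness changes with position, by measuring the ripple about halfway through the smoothing. Fix a large constant $K$ and put
$$\gamma=\frac1{(K\ell)^2},\qquad \alpha=\sqrt{\frac{1+\gamma}{1-\gamma}},\qquad t=\frac1{1+\alpha},\qquad \kappa=\frac{\alpha^2-1}{\alpha},\qquad f=u_t .$$
Then $\alpha-1\sim\gamma$, $t=\frac12-O(\gamma)$ and $2\gamma\le\kappa\le3\gamma$.

**Definition.** The *energy* at $X$ is
$$E(X)=\int e^{-\gamma(z-X)^2}f'(z)^2\,dz .$$
Put $q=-\log E$. Where $q>0$, put $\Omega=\sqrt{2q}$ and $W(x)=\Omega(xL)^3/(12\pi L)$.

Since $f'$ is bounded, $q\ge-O(\log L)$. Let $r(X)=\sqrt{(q(X)+\ell)/\gamma}$. We call $X$ *regular* if $q(X)\le8\ell^2$ and $r(X)\le X\le L-r(X)$. The first condition implies $r(X)\le3K\ell^2=o(L)$, and it holds whenever $W(X/L)\le1$.

**Proposition 7.** *There is an absolute constant $C_0$ such that the following hold for every sufficiently large fixed $K$, once $L$ is large.*

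*(a) If $X$ is regular and $|q'(X)|\le1/(3\ell)$, then $q''(X)<-\gamma$.*

*(b) Fix $\delta,\eta,B>0$. Suppose $x\in[\delta,1-\delta]$, $\eta\le W(x)\le1$ and $|W'(x)|\le B$. If $W'(x)$ is farther than $C_0/K$ from $-\frac14+\mathbb Z$, then $W''(x)\le-\ell$.*

**Proof.** *An identity.* Given $X$, let
$$G(z)=e^{-\gamma(z-X)^2/2},\qquad \chi(z)=e^{-\kappa(z-X)^2/2},\qquad h_j=Gf^{(j)},\qquad v=h_1 .$$
Thus $E=\|v\|^2$. Let $z^\alpha=X+\alpha(z-X)$, and let $D$ be the unitary dilation $Dh(z)=\alpha^{1/2}h(z^\alpha)$. Completing the square gives
$$\chi(x)\,\varphi_{1-t}(x-z^\alpha)=\alpha^{-1/2}\,\varphi_t(x-z)\,G(z)\,G(z^\alpha).$$
Multiply by $\alpha f^{(j)}(z^\alpha)$, integrate in $z$, and then integrate in $x$ against $ds=d\mu-dx$. This gives
$$\int\chi\,u^{(j)}\,(d\mu-dx)=\langle Dh_j,v\rangle .$$
By (1) and integration by parts,
$$\begin{aligned}\langle Dh_0,v\rangle&=-\textstyle\int\chi u,\\ \langle Dv,v\rangle&=\textstyle\int\chi'u+O(\chi(0)),\\ \langle Dh_2,v\rangle&\le-\textstyle\int\chi''u+O(\chi(0)).\end{aligned} \tag{5}$$

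*First consequences.* Let $0<r\le\min\{X,L-X,1/\gamma\}$. Each $x\in[0,L]$ is within $C$ of an atom, where $\varphi_{1-t}*f=0$. Hence
$$|f(x)|\le C\int e^{-y^2/2}|f'(x+y)|\,dy .$$
For $|x-X|\le r$ we also have $G(x)\le e^{|y|+\gamma y^2/2}G(x+y)$. Young's inequality and Lemma 4(a) now give $\|h_0\|^2\le CE+L^Ce^{-\gamma r^2}$. Since $u\le0$ on $[0,\infty)$, the first line of (5) yields
$$\int\chi|u|\le CE+L^Ce^{-\gamma r^2}. \tag{6}$$

For regular $X$ take $r=r(X)$, so that $L^Ce^{-\gamma r^2}=o(E)$. On $|x-X|\le r$ we have $|\chi'|\le9\chi/K$ and $|\chi''|\le C\chi$. Therefore
$$\int\chi|u|\le CE,\qquad |\langle Dv,v\rangle|\le CE/K,\qquad \langle Dh_2,v\rangle\le CE. \tag{7}$$

*The dilation acts as a translation.* From now on assume that $X$ is regular and $q''(X)\ge-\gamma$. Regard $v^2/E$ as a probability density, with mean $\bar z$. Regularity gives $|\bar z-X|\le L$. Differentiating $E$ gives
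$$q'=-2\gamma(\bar z-X),\qquad q''=2\gamma-4\gamma^2\operatorname{Var}.$$
So $v_1=(z-\bar z)v$ satisfies $\|v_1\|\le K\ell\|v\|$.

By Lemma 4(b), $|v(x+iy)|\le CG(x)e^{(1+O(\gamma))y^2}$. Shifting the contour by $|\xi|/2$ in the Fourier integrals shows that
$$\int_{|\xi|>\Xi}(1+\xi^2)\big(|\hat v|^2+|\hat v_1|^2\big)\,d\xi\le e^{-\Xi^2/2+o(\ell^2)}\qquad(0\le\Xi\le5\ell). \tag{8}$$
For $\Xi=5\ell$ this is $o(E)$. Hence $\|v_1'\|\le6K\ell^2\|v\|$.

Factor $D=D_0\tau_d$, where $D_0$ is the same dilation centered at $\bar z$, $\tau_dh=h(\cdot+d)$, and
$$d=(\alpha-1)(\bar z-X)=-\big(\tfrac12+o(1)\big)q'.$$
The unitary dilations about $\bar z$ have generator $(z-\bar z)\partial_z+\frac12$. So
$$\|D_0^{-1}v-v\|\le(\log\alpha)\,\|v_1'-v/2\|\le C\|v\|/K .$$
Consequently, for every $h\in L^2$,
$$|\langle Dh,v\rangle-\langle\tau_dh,v\rangle|\le C\|h\|\|v\|/K. \tag{9}$$
Let $\nu$ be the probability measure with density proportional to $|\hat v|^2$. By (7) and (9),
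$$\Big|\int\cos(\xi d)\,d\nu(\xi)\Big|\le C/K. \tag{10}$$

*Part (a).* By (8), $\nu$ gives mass $1-o(1)$ to $|\xi|\le5\ell$. If $|q'|\le1/(3\ell)$, then $|\xi d|\le1$ on that set. This contradicts (10) for large $K$.

*Part (b).* Let $X=xL$, which is regular, and suppose again that $q''(X)\ge-\gamma$. Since $W'=\Omega q'/4\pi$, we have $q'=O(1/\ell)$ and $|\bar z-X|=O(\ell)$.

On $|z-X|\le3\ell^{3/2}$ we have $\chi\ge e^{-O(\ell)}$, so (7) shows that $u$ is $\Omega$-flat at $X$. With $\zeta$ as in Lemma 5(b), write
$$v=G\zeta f'+(1-\zeta)v.$$
The second term has norm $o(\|v\|)$, by Chebyshev's inequality. The Fourier transform of the first is $\varphi_\gamma*\widehat{\zeta f'}$. For fixed $\varepsilon>0$, Lemma 5(b) bounds it by $e^{-c\ell^2}\|v\|$ on $|\xi|\le(1-\varepsilon)\Omega$. Here we use $\|v\|=e^{-\Omega^2/4}$, the bound $|\widehat{\zeta f'}|\le L^C$, and the fact that $\varphi_\gamma$ has mass at most $e^{-c\ell^4}$ beyond $\varepsilon\Omega/2$.

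Together with (8) for $\Xi=(1+\varepsilon)\Omega$, this proves that $|\xi|/\Omega-1$ tends to zero in $L^2(\nu)$. As $\Omega d$ is bounded, (10) becomes
$$|\cos\Omega d|\le C/K+o(1).$$

Next, $h_2=v'+\gamma(z-X)v$, and the last term has norm $o(\|v\|)$. So $\|h_2\|\sim\Omega\|v\|$ and
$$\langle\tau_dh_2,v\rangle=-E\int\xi\sin(\xi d)\,d\nu+o(E)=-\Omega E\,(\sin\Omega d+o(1)).$$
By (7) and (9), $\sin\Omega d\ge-C/K-o(1)$. Thus $\Omega d$ is within $C/K$ of $\frac\pi2+2\pi\mathbb Z$. But $\Omega d=-2\pi W'+o(1)$, so $W'$ is within $C_0/K$ of $-\frac14+\mathbb Z$.

Under the hypothesis of (b) we must therefore have $q''<-\gamma$. Then
$$W''=\frac L{4\pi}\Big(\Omega q''+\frac{q'^2}{\Omega}\Big)\le-c\ell^2\le-\ell. \qquad □$$

Part (a) has a consequence that we use twice. If $X$ is regular and $q'(X)\ge0$, then
$$q'(X')\ge\min\{1/(3\ell),\ \gamma(X-X')\}\qquad\text{for } r(X)\le X'\le X. \tag{11}$$
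Indeed, as we move left with $q'\ge0$, the value of $q$ does not increase, so the points remain regular. By (a), $q'$ grows at rate at least $\gamma$ until it reaches $1/(3\ell)$, and it cannot then fall below that value. The mirror statement holds to the right of $X$ when $q'(X)\le0$.

## 7 Counting the Components

The two propositions together determine the energy profile.

**Proposition 8.** *Fix $K$ large. Every sequence $L\to\infty$ has a subsequence along which $W$ converges locally uniformly on $(0,1)$, with locally bounded derivatives, to a function $W_\infty$. This limit satisfies $0<W_\infty(x)\le x(1-x)$ and*
$$\big|W_\infty(x)-\tfrac14\min\{3x,1-x\}\big|\le2C_0/K .$$
*It is strictly increasing near $0$ and strictly decreasing near $1$.*

**Proof.** *Positivity.* Let $X\in[\delta L,(1-\delta)L]$. If $X$ is not regular, then $q(X)>8\ell^2$. Otherwise integrate (11), or its mirror image, and use $q\ge-O(\log L)$. This gives $q(X)\ge\delta\ell^2/4$. So $W$ is bounded away from zero on $[\delta,1-\delta]$.

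*Compactness.* Call a slope *forbidden* if it is farther than $C_0/K$ from $-\frac14+\mathbb Z$. Take $K>10C_0$ and an integer $B>1/\delta$, so that $\pm B$ are forbidden. Suppose $x\in[2\delta,1-2\delta]$, $W(x)\le1$ and $W'(x)\ge B$. By Proposition 7(b), $W'\ge B$ throughout $[x-\delta,x]$, which makes $W(x-\delta)$ negative. The case $W'(x)\le-B$ is excluded in the same way.

So $\min\{W,1\}$ is $B$-Lipschitz on $[2\delta,1-2\delta]$. A subsequence converges locally uniformly on $(0,1)$ to a positive function $W_\infty$.

*Upper bound.* Suppose $W_\infty(x_*)>w'>w>x_*(1-x_*)$. Apply (6) with $r=1/\gamma$, so that its last term is $L^Ce^{-K^2\ell^2}$. It shows that $u$ is $(12\pi w'L)^{1/3}$-flat at $xL$ for all $x$ in a fixed neighborhood of $x_*$. By Lemma 5(c), all gaps in a smaller neighborhood are shorter than $2\pi(12\pi wL)^{-1/3}$. This contradicts Proposition 6. Hence $W_\infty\le x(1-x)$, and $W$ itself converges.

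*Slopes.* On a compact subinterval, Proposition 7(b) lets $W'$ cross each interval of forbidden slopes only downward, and hence at most once. These crossings take total length $O(1/\ell)$. So the nearest integer to $W'+\frac14$ is nonincreasing. Passing to a further subsequence, we obtain a nonincreasing integer-valued function $m$ on $(0,1)$ with
$$|W_\infty'-m+\tfrac14|\le C_0/K\quad\text{almost everywhere.}$$

If $m\ge2$ anywhere, then $W_\infty'>1$ near $0$. If $m\le-1$ anywhere, then $W_\infty'<-1$ near $1$. Both contradict $0<W_\infty\le x(1-x)$. So $m=1$ to the left of some point $x_0$ and $m=0$ to its right. Since $W_\infty$ vanishes at both ends, $|x_0-\frac14|\le C_0/K$. Integration gives the remaining claims. □

It remains to convert energy into a count of atoms. In particular, we must exclude tight clusters.

**Proof of Theorem 3.** Fix $K$ and work along a subsequence from Proposition 8. We need two elementary formulas:
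$$E(X)\le e^{-\gamma\rho^2}\big(E(X-\rho)+E(X+\rho)\big)+\int_{X-\rho}^{X+\rho}f'^2, \tag{12}$$
$$f'(x)=\int u'(x+iy)\,\varphi_{1-t}(y)\,dy. \tag{13}$$
The first follows by comparing the weights outside $[X-\rho,X+\rho]$. The second holds for constants and for each translate of $\varphi$. By Lemma 4(b), the range $|y|>H$ contributes at most $e^{-H^2/2+o(\ell^2)}$ to (13) when $H=O(\ell)$.

*The interior.* Let $X\in[\delta L,(1-\delta)L]$ depend arbitrarily on $L$, and let $\Omega=\Omega(X)$. By (7), $u$ is $\Omega$-flat at $X$. The same holds at nearby points, with their own asymptotically equal values of $\Omega$. By Lemma 5(c), the gaps near $X$ are at most $(2\pi+o(1))/\Omega$. So $[X-\Omega,X+\Omega]$ contains at least $(1/\pi-o(1))\Omega^2$ atoms.

For the matching upper bound, recall that $q'=O(1/\ell)$ near $X$. Take $\rho=A\ell$ in (12), with $A$ a large constant. The first term on the right is then at most $E(X)/2$. Hence
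$$|f'(x)|\ge e^{-\Omega^2/4-o(\ell^2)}\quad\text{at some }x=X+O(\ell).$$
For $|y|\le\Omega$, Lemma 5(a) bounds the integrand of (13) by
$$\exp\big(-\Omega^2/4-(|y|-\Omega/2)^2+o(\ell^2)\big).$$
It follows that $|u'(x+iy)|\ge e^{-o(\ell^2)}$ for some $y=(\frac12+o(1))\Omega$.

Apply subharmonic compactness to $U_L(z)=\Omega^{-2}\log|u'(X+\Omega z)|$. Every subsequential limit $U$ satisfies $U\le|\operatorname{Im}z|-\frac12$ in the strip $|\operatorname{Im}z|<1$, with equality at a point of height $\frac12$. By the maximum principle and conjugation symmetry, equality holds throughout the strip.

Now take Laplacians. In the strip, $\Omega^{-2}$ times the counting measure of the zeros of $u'(X+\Omega z)$ converges to $1/\pi$ times length on the real axis. So $u'$ has at most $(2/\pi+o(1))\Omega^2$ zeros in $[X-\Omega,X+\Omega]$. It vanishes at each atom there and between any two of them. The interval therefore contains $(1/\pi+o(1))\Omega^2$ atoms.

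Thus the atoms have local density $(1+o(1))\Omega/2\pi$. On compact subsets of $(0,1)$, the measure in the theorem converges to the measure with density $(12\pi W_\infty)^{1/3}/2\pi$.

*The ends.* We show that, for small $\delta$, the interval $[0,\delta L]$ contains at most $C_K\delta^{2/3}\ell^4$ atoms, where $C_K$ depends only on $K$. The other end is treated in the same way.

By Proposition 8 there is $Y\in[\delta L,2\delta L]$ with $q'(Y)>0$ and $q(Y)\le C\delta^{2/3}\ell^2\le\ell^2$. Put $Y_0=r(Y)$. By Lemma 4(c), $[0,Y_0]$ contains at most $CY_0^2\le C_K\delta^{2/3}\ell^4$ atoms. By (11), $q$ increases on $[Y_0,Y]$.

Call $x$ an *anchor* if $|f'(x)|\ge e^{-\ell^2}$. By (13), an anchor has $|u'(x+iy)|\ge e^{-\ell^2}/2$ for some $|y|\le2\ell$. By Lemma 4(c), at most $C(\rho^2+\ell^2)$ atoms lie within $\rho$ of it.

Consider a maximal anchor-free interval $(X-\rho,X+\rho)\subset[Y_0,Y]$ with $\rho\ge2K\ell$. The integral in (12) is at most $Le^{-2\ell^2}\le E(X)/2$. Hence $E(X)\le4e^{-\gamma\rho^2}E(X-\rho)$. As $\gamma\rho^2\ge4$, this gives
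$$\gamma\rho^2\le2\big(q(X)-q(X-\rho)\big).$$
Summing over all such intervals,
$$\sum\rho^2\le\frac{2(q(Y)-q(Y_0))}{\gamma}\le C_K\delta^{2/3}\ell^4 .$$
In particular, none of them spans $[Y_0,Y]$, so each has an anchor as an endpoint. Their closures together contain at most $C_K\delta^{2/3}\ell^4$ atoms.

Every other point of $[Y_0,Y]$ is within $4K\ell$ of an anchor. These points are covered by $C\delta L/\ell$ intervals of length $\ell$, each holding at most $C_K\ell^2$ atoms. They contribute at most $C_K\delta\ell^4$ more. Since $\ell^4=L^{4/3}$, no mass accumulates at the ends.

*The limit.* For each large $K$, every sequence $L\to\infty$ thus has a subsequence along which $L^{-4/3}\sum_i\delta_{x_i/L}$ converges weakly on $[0,1]$ to the density $(12\pi W_\infty)^{1/3}/2\pi$. By Proposition 8, this density is uniformly within $CK^{-1/3}$ of $\varrho$. The atoms do not depend on $K$, so the full limit exists and has density $\varrho$. Its total mass is
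$$\frac34\cdot\frac1{2\pi}\Big(\frac{9\pi}4\Big)^{1/3}=\frac38\Big(\frac3{2\pi}\Big)^{2/3}. \qquad □$$

Substituting $L=V/(\sqrt2\,\sigma)$ gives the threshold stated in the abstract.

## References

Abbott M.C. and Machta B.B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *Journal of Statistical Physics*, 176:214–227.

Bowling M. and Veloso M. (2004). Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22:353–384.

Dytso A., Yagli S., Poor H.V., and Shamai S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Transactions on Information Theory*, 66:2006–2022.

Ewerhart C. (2015). Mixed equilibria in Tullock contests. *Economic Theory*, 60:59–71.

Ewerhart C. (2021). A typology of military conflict based on the Hirshleifer contest. Working Paper 400, Department of Economics, University of Zurich.

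Ewerhart C. and Sun G.-Z. (2018). Equilibrium in the symmetric two-player Hirshleifer contest: uniqueness and characterization. *Economics Letters*, 169:51–54.

Firdaus I.M.T.H., Barletta L., and Dytso A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Hörmander L. (1990). *The Analysis of Linear Partial Differential Operators I*, second edition. Springer.

Karlin S. (1968). *Total Positivity*. Stanford University Press.

Kearns M., Mansour Y., Ng A.Y., and Singh S. Game theory with restricted strategies. Undated manuscript.

Kubíček O., Lisý V., and Sandholm T. (2026). Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787.

Lazear E.P. and Rosen S. (1981). Rank-order tournaments as optimum labor contracts. *Journal of Political Economy*, 89:841–864.

Logan B.F. (1983). Extremal problems for positive-definite bandlimited functions, I–III. *SIAM Journal on Mathematical Analysis*, 14.

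Wang H., Barletta L., and Dytso A. (2025). An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. arXiv:2512.22691.

*Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow* (2026). arXiv:2612.10235.

*Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel* (2026). arXiv:2612.08808.
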